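# Structure of the Submarking-Covering Problem: Coverability in Reversible Free-Choice Nets Is Decidable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract*—The covering problem asks whether a Petri net can reach a marking with at least a prescribed number of tokens on each place of a given set. It is shown to be solvable in polynomial time for every reversible free-choice system with unit arc weights, bounded or not. Reversibility is assumed, not tested. The problem is known to be EXPSPACE-complete if either reversibility or the free-choice property is dropped. The proof decomposes a live and bounded free-choice net into a sequence of marked graphs, each handled by a shortest-path computation and a small number of corrections. For live, bounded and reversible free-choice systems, upper bounds and exact token counts can also be prescribed on places fed by a single cluster. If places fed by two clusters are admitted, the problem is NP-complete.

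## I. Introduction

Most questions about the behavior of a Petri net are intractable unless the net has special structure. Marked graphs allow synchronization but no choice, and state graphs allow choice but no synchronization. Free-choice nets contain both classes and are a standard model of workflows and asynchronous controllers. Such systems are usually designed to be *reversible* (or *cyclic*): they can always return to the initial marking.

The marking whose reachability is in question is often specified only in part. Kumagai, Kodama, and Kitagawa [1] studied this submarking-reachability problem for marked graphs. Comeau and Thulasiraman [2] exposed its structure: once the specified parts of the graph are contracted, a shortest-path problem remains.

For free-choice nets, Desel and Esparza [3], [4] proved that reachability of a *completely* specified marking is decidable in polynomial time if the system is live, bounded and reversible. Without reversibility, reachability is NP-complete even for live and safe systems [5]. Polynomial algorithms for *covering* a submarking are known for one place [4], [6] and for a pair of places [7] in live and bounded systems. Recently, Prinz, Schwanen, and van der Aalst [8] treated any number of places in sound *acyclic* free-choice workflow nets. (The abstract of [8] also calls covering polynomial for wider classes. The results its introduction cites for those classes concern complete markings, and for live and bounded systems covering is NP-hard by [5].) Meyer, Esparza, and Völzer [9] showed that maximizing the total token count of a set of places is NP-hard already for sound acyclic free-choice workflow nets.

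This paper shows that *the covering problem is solvable in polynomial time for all reversible free-choice systems with unit arc weights*. The system may be unbounded, any number of places may be specified, and token counts are written in binary. Neither hypothesis suffices alone: covering is EXPSPACE-complete for free-choice systems [10]–[12] and for reversible systems [13], [14].

The theorem of [3] tests a given marking but does not say how to complete a submarking. Completion is an integer program with one constraint for every trap, and its linear relaxation is not exact. We solve it by carrying the contraction method of [2] over to free-choice nets. Three structural facts make this possible:

1. A live and bounded free-choice net splits into a sequence of blocks, each of which is a marked graph once the earlier blocks have been fixed.
2. Every minimal trap that has to be considered at a block has a single root in that marked graph.
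3. Firing a block as far forward as its own constraints permit never destroys a solution.

We use allocations in the manner of [4], [6]. Pushing tokens toward one cluster recalls the blocking theorem of Gaujal, Haar, and Mairesse [15]. The argument of Theorem 5 is related to the last-exit argument for rotor-routing [16].

Section II collects known results. Section III formulates the problem for live and bounded systems, and Sections IV and V establish the three facts above. The algorithm is given in Section VI. Section VII removes the assumptions of boundedness and liveness, and Section VIII considers upper bounds.

## II. Preliminaries

A *net* $N$ has a set $P$ of places and a set $T$ of transitions. All arcs have weight one, and self-loops are allowed. The input and output sets of a node or set of nodes $x$ are written ${}^\bullet x$ and $x^\bullet$. The $P\times T$ incidence matrix is $C$, and $\operatorname{Im}C$ is its rational column space. A *system* is a net with an initial marking $M_0$, and $|M_0|$ is its total token count.

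A system is *live* if every transition can be enabled from every reachable marking. It is *bounded* if it has finitely many reachable markings, and *safe* if no place ever holds two tokens. A *home marking* is a marking reachable from every reachable marking. The system is *reversible* if $M_0$ is a home marking.

A *siphon* is a nonempty set $S$ of places with ${}^\bullet S\subseteq S^\bullet$. A *trap* is a nonempty set $Q$ of places with $Q^\bullet\subseteq{}^\bullet Q$. A set of places is *marked* if it holds a token. An unmarked siphon stays unmarked, and a marked trap stays marked.

A net is *free-choice* if any two transitions that share an input place have the same input places. It is *well formed* if it is connected, has at least one place and one transition, and has a live and bounded marking. In a well-formed free-choice net, the transitions with a given set of input places form, together with those places, a *cluster*. Let $V$ be the set of clusters. We write $P_c$ and $T_c$ for the places and transitions of a cluster $c$, and $P_D$ and $T_D$ for those of a set $D\subseteq V$.

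*Theorem 1* ([4, Chs. 2, 5, 6]): Let $N$ be a well-formed free-choice net. Then

i) $N$ is strongly connected;

ii) $y^tC=0$ for some strictly positive vector $y$;

iii) $\operatorname{rank}C=|V|-1$;

iv) every place lies in a minimal siphon, and if $S$ is a minimal siphon, then every transition adjacent to $S$ has exactly one input place and one output place in $S$. ■

By ii), for every rational vector $X$,

$$CX\ge0\ \text{ or }\ CX\le0\quad\Longrightarrow\quad CX=0.\tag{1}$$

The next statement combines the existence of home markings [17] with the reachability theorem of [3]; see [4, Chs. 8, 9].

*Theorem 2 (Reachability Theorem):* Let $M_0$ be a live and bounded marking of a well-formed free-choice net. Then home markings exist. A marking $M$ is a home marking if and only if $M-M_0\in\operatorname{Im}C$ and $M$ marks every trap. ■

## III. Formulation of the Covering Problem

We are given a system and a nonnegative integer vector $K$ on $P$, with $K(p)=0$ on the unspecified places. We call $K$ *coverable* if some reachable marking $M$ satisfies $M\ge K$.

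In Sections III–VI, $N$ is a well-formed free-choice net and $M_0$ is a marking of $N$. A *solution* is an integer vector $M$ on $P$ such that

$$M\ge K,\qquad M-M_0\in\operatorname{Im}C,\qquad \sum_{p\in Q}M(p)\ge1\ \text{ for every trap }Q.\tag{2}$$

If $M_0$ is live and bounded, then by Theorem 2 the solutions are the home markings that cover $K$. If the system is also reversible, they are all the reachable markings that cover $K$.

As an example, take places $p_i,p_i',a_i,k_i,k_i',b_i$ for $i=1,2$. The transitions, written as inputs $\to$ outputs, are

$$p_ip_i'a_i\to p_ik_i'b_i,\qquad p_ip_i'a_i\to k_ip_i'b_i,\qquad p_ip_i'a_i\to a_i\,p_{3-i}\,p_{3-i}',$$

$$k_i\to p_i,\qquad k_i'\to p_i',\qquad b_i\to a_i.$$

Put one token on each $a_i$ and $j\ge1$ tokens on each of $p_1,p_1'$. This system is live, bounded and reversible. Let $K$ require one token on every $k_i,k_i',b_i$. The first two conditions of (2) force

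$$M(a_i)=0,\qquad M(p_i)=M(p_i'),\qquad M(p_1)+M(p_2)=j-2.$$

Each set $\{p_i,p_i',a_i\}$ is a trap, so a solution requires $j\ge4$. For $j=3$, however, half a token on every $p_i$ and $p_i'$ satisfies all of (2) except integrality. Thus (2) cannot be solved as a linear program.

## IV. Structure of the Problem

### 4.1. Allocations and Tight Sets

A *path* is a sequence $c_0,t_1,p_1,c_1,\dots,t_k,p_k,c_k$, with $k\ge0$, in which the $c_i$ are clusters, $t_i\in T_{c_{i-1}}$ and $p_i\in t_i^\bullet\cap P_{c_i}$. It runs *through* $D$ if $c_1,\dots,c_{k-1}\in D$.

An *allocation* $\alpha$ on $D\subseteq V$ selects one transition $\alpha(c)\in T_c$ for each $c\in D$. An *$\alpha$-path* uses only selected transitions. A cluster $u\in D$ *feeds* the output places of $\alpha(u)$.

For a vector $x$ on $D$, extended by zero to $V$, let $C_\alpha x$ be the effect of firing each $\alpha(c)$ exactly $x(c)$ times:

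$$(C_\alpha x)(p)=\sum_{u\text{ feeds }p}x(u)-x(c),\qquad p\in P_c.\tag{3}$$

The first lemma is a variant of the standard fact that terminal components of allocations are T-components [4], [18].

*Lemma 1:* Let $\alpha$ be an allocation on $B$ such that every cluster of $B$ has an $\alpha$-path to every other. Then each place of $P_B$ is fed by at most one cluster of $B$.

*Proof:* Let $p\in P_c$ with $c\in B$. Choose a spanning out-tree of $V$, rooted at $c$, in which the paths to the clusters of $B$ are $\alpha$-paths. For $v\ne c$, let $s(v)$ be the place by which the tree enters $v$, and put $s(c)=p$. Let $S$ be the smallest set that contains $p$ and contains $s(v)$ whenever a transition of $v$ has an output place in $S$. Then $S$ is a siphon with at most one place in each cluster.

Any siphon contained in $S$ obeys the same closure rule. Following the tree toward its root, we see that it contains $p$, and therefore all of $S$. So $S$ is minimal, and by Theorem 1 iv) each transition has at most one output place in $S$.

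Suppose $u\in B$ feeds $p$. The tree path from $c$ to $u$, continued by $\alpha(u),p,c$, is an $\alpha$-path whose places all lie in $S$ and which meets $c$ only at its ends. Each step of such a path is determined by the preceding cluster. Hence there is at most one such path, and $u$ is unique. ■

An allocation $\beta$ on $D\ne V$ is an *exit allocation* if every cluster of $D$ has a $\beta$-path to a cluster outside $D$. One is obtained by following shortest paths. The restriction of an exit allocation to a subset is again an exit allocation.

*Lemma 2:* Let $\beta$ be an exit allocation on $D$, and let $x$ be a vector on $D$. If $C_\beta x\le0$ on $P_D$, then $x\ge0$. In particular, if $C_\beta x=0$ on $P_D$, then $x=0$.

*Proof:* Put $z=\max(-x,0)$. If $z(c)>0$ and $p\in P_c$, then (3) gives $z(c)\le\sum_{u\text{ feeds }p}z(u)$. Thus $C_\beta z\ge0$ on these places, and trivially on all others. By (1), $C_\beta z=0$. If $z\ne0$, some $\beta$-path leaves the support of $z$, and $C_\beta z$ is positive on the place by which it leaves. So $z=0$. ■

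Let $L_D$ be the space of restrictions to $P_D$ of the vectors in $\operatorname{Im}C$. For $D\ne V$, Lemma 2 gives $\dim L_D\ge|D|$. We call $D$ *tight* if equality holds.

If $D$ is tight, $\beta$ is an exit allocation on $D$, and $u\in L_D$, then exactly one vector $x$ on $D$ satisfies

$$u+C_\beta x=0\quad\text{on }P_D.$$

We call $x$ the *$\beta$-clearing* of $u$.

*Lemma 3:* If $u\ge0$, its $\beta$-clearing $x$ is nonnegative. Moreover, $x(c)>0$ if and only if $c\in D$ is reached by a $\beta$-path from a cluster having a place on which $u$ is positive.

*Proof:* Nonnegativity follows from Lemma 2, and positivity then propagates along $\beta$-paths by (3). Let $U$ be the set of clusters of $D$ that are not reached. The places of $P_U$ have $u=0$ and are fed only from $U$. By Lemma 2 applied to $U$, $x$ vanishes on $U$. ■

Fix any cluster $c_0$. The empty set is tight, and so is $V\setminus\{c_0\}$ by Theorem 1 iii). Fix a chain of tight sets

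$$\emptyset=D_0\subset D_1\subset\dots\subset D_s=V\setminus\{c_0\}\tag{4}$$

into which no further tight set can be inserted. The differences $D_{i+1}\setminus D_i$ are the *blocks*.

### 4.2. Each Block Is a Marked Graph

Let $D\subset D'$ be consecutive members of (4), and put

$$\Delta=D'\setminus D,\qquad \Lambda=\{u\in L_{D'}:u=0\text{ on }P_D\}.$$

Thus $\Lambda$ consists of the changes that are possible on the block when the marking of $P_D$ is held fixed.

For $U\subseteq\Delta$, the restriction map from $L_{D\cup U}$ onto $L_D$ shows that $\dim L_{D\cup U}=|D|+\dim(\Lambda|_{P_U})$. No tight set lies strictly between $D$ and $D'$, so

$$\dim(\Lambda|_{P_U})>|U|\qquad\text{whenever }\emptyset\ne U\subsetneq\Delta.\tag{5}$$

Let $\beta$ be an exit allocation on $D'$. Every vector $x$ on $\Delta$ has a unique extension $x^\beta$ to $D'$ such that $C_\beta x^\beta=0$ on $P_D$. Its part on $D$ is the $\beta$-clearing of $(C_\beta x)|_{P_D}$. By Lemma 3, $x\ge0$ implies $x^\beta\ge0$.

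*Theorem 3 (Block Theorem):* There is a directed graph $H$ with vertex set $\Delta\cup\{*\}$ and edge set $P_\Delta$, in which the head of each place is its cluster, with the following properties. For a vector $x$ on $\Delta$, put $x(*)=0$, and define $\partial x$ on $P_{D'}$ by

$$\partial x(p)=x(\operatorname{tail}p)-x(\operatorname{head}p)\ \text{ on }P_\Delta,\qquad \partial x=0\ \text{ on }P_D.$$

i) $H-*$ is strongly connected, and at least one edge leaves $*$.

ii) For *every* exit allocation $\beta$ on $D'$, we have $C_\beta x^\beta=\partial x$ on $P_{D'}$. The map $\partial$ is a bijection onto $\Lambda$.

iii) For every such $\beta$, if a $\beta$-path runs from $w\in\Delta$ through $D$ to a different cluster of $\Delta$, then its last place has tail $w$.

iv) The nonnegative vectors of $\Lambda$ are the nonnegative multiples of $\sigma=-\partial\mathbf 1$, the indicator vector of the edges leaving $*$.

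*Proof:* We construct $H$ from one exit allocation $\beta$, and then show that it does not depend on $\beta$.

*Construction:* Let $e_w$ be the unit vector of $w\in\Delta$, and let $g_w$ be the restriction of $C_\beta e_w^\beta$ to $P_{D'}$. Since $D'$ is tight, the $g_w$ form a basis of $\Lambda$.

By Lemma 3, for $c\in D$ we have $e_w^\beta(c)>0$ exactly when a $\beta$-path runs from $w$ through $D$ to $c$. Hence $g_w(p)\ge0$ for $p\in P_\Delta\setminus P_w$, with strict inequality exactly when $p$ is the last place of a $\beta$-path from $w$ through $D$.

Join $w$ to $w'\ne w$ when $g_w$ is positive on some place of $w'$. Let $U$ be a strong component of this graph that no arc enters. Then $g_w$ vanishes on $P_U$ for $w\notin U$, so $\dim(\Lambda|_{P_U})\le|U|$. By (5), $U=\Delta$.

Let $B$ be the set of clusters of $D'$ that have $\beta$-paths both from $\Delta$ and to $\Delta$. Lemma 1 now applies to $B$. For $p\in P_B$, let $f(p)$ be the cluster of $B$ that feeds $p$, if there is one. Any cluster on which $x^\beta$ is nonzero is reached from $\Delta$, and so belongs to $B$ if it feeds a place of $P_B$. Therefore

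$$(C_\beta x^\beta)(p)=x^\beta(f(p))-x^\beta(c),\qquad c\in B,\ p\in P_c,\tag{6}$$

where the first term is omitted if $f(p)$ is undefined.

For $c\in B\cap D$, choose a $\beta$-path from some $\pi(c)\in\Delta$ through $D$ to $c$. This path lies in $B$, and the left side of (6) vanishes on its places. Putting $\pi(w)=w$ on $\Delta$, we obtain

$$x^\beta(c)=x(\pi(c))\qquad\text{for all }x\text{ and all }c\in B.\tag{7}$$

For $p\in P_\Delta$, let $\operatorname{tail}p=\pi(f(p))$, or $*$ if $f(p)$ is undefined. Then ii) and iii) hold for this $\beta$, and $H-*$ is strongly connected. Some edge leaves $*$, because $\partial\mathbf 1=\sum_wg_w\ne0$. If $\partial x\ge0$, strong connectivity forces $x$ to be constant on $\Delta$, which proves iv).

*Independence of $\beta$:* Let another exit allocation yield the basis $(g_v')$, and write $g_v'=\sum_wR(w,v)g_w$. Fix $v$ and let $x=R(\cdot,v)$. Then $\partial x=g_v'$ is nonnegative outside $P_v$.

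Put $U=\{w\in\Delta\setminus\{v\}:x(w)>0\}$. Every edge with head in $U$ has its tail in $U\cup\{v\}$. Consequently, the restriction of any $\partial z$ to $P_U$ depends only on the differences $z(w)-z(v)$ for $w\in U$. Thus $\dim(\Lambda|_{P_U})\le|U|$, and (5) gives $U=\emptyset$. So the off-diagonal entries of $R$ are nonpositive. By symmetry, the same holds for $R^{-1}$.

By iv), $\Lambda$ contains just one nonzero 0–1 vector. Hence $\sum_vg_v'=\sum_wg_w$, that is, $R\mathbf 1=\mathbf 1$. If $Rz\ge0$ and $z(w)$ is the least entry of $z$, then

$$0\le(Rz)(w)=z(w)+\sum_{v\ne w}R(w,v)\bigl(z(v)-z(w)\bigr)\le z(w).$$

Therefore $R^{-1}\ge0$. It follows that $R^{-1}$ is diagonal, and then that $R$ is the identity. The vectors $g_w$ determine all tails, so $H$ does not depend on $\beta$. ■

*Corollary 3.1:* For every $D_i$ and every exit allocation $\beta$ on $D_i$, the $\beta$-clearing of an integer vector of $L_{D_i}$ is integer. In particular, $x^\beta$ is integer whenever $x$ is.

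*Proof:* The claim is trivial for $D_0$. Assume it for $D$, and let $u\in L_{D'}$ be integer. The clearing $y$ of $u|_{P_D}$ is integer. On $P_{D'}$, $u+C_\beta y$ is an integer vector of $\Lambda$. Since $H$ is connected, it equals $-\partial x$ for an integer $x$. The clearing of $u$ is $y+x^\beta$, which is integer by the induction hypothesis. ■

### 4.3. Each Minimal Trap Has a Root

A trap constraint is a disjunction, and there might be several incompatible ways of meeting it. The next theorem identifies one vertex that all of them must involve.

*Theorem 4 (Root Theorem):* Let $Q\subseteq P_{D'}$ be a minimal trap that meets $P_\Delta$. Then there is a vertex $v\in\Delta$, called a *root* of $Q$, such that the head of every edge in $Q\cap P_\Delta$ has a directed path to $v$ in $H$, possibly of length zero, that uses only edges of $Q$.

*Proof:* Let $W$ be the set of clusters meeting $Q$. Call a path a *$Q$-path* if all its places lie in $Q$. For $c\in W$, the places of $Q$ in the clusters reached from $c$ by $Q$-paths form a trap. By minimality, $c$ has a $Q$-path to every cluster of $W$.

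Take a shortest path from $W$ to $V\setminus D'$, and let $r\in W$ be its first cluster. Define an exit allocation $\beta$ on $D'$ as follows. On this path, follow the path. On $W\setminus\{r\}$, follow shortest $Q$-paths to $r$. Elsewhere, follow shortest paths to the clusters that are already treated or lie outside $D'$.

Each $w\in W\cap\Delta$ now has a simple $\beta$-path to $r$ that is a $Q$-path. By Theorem 3 iii), this gives a path in $H$, along edges of $Q$, from $w$ to the last cluster of $\Delta$ on it. It suffices to show that this last cluster is the same for all $w$. That is clear if $r\in\Delta$.

Suppose that $r\in D$ and that two different last clusters $w_1,w_2$ occur. We shall construct a firing vector that contradicts (1).

Let $B$ be as in the proof of Theorem 3, for the present $\beta$. Both $e_{w_1}^\beta(r)$ and $e_{w_2}^\beta(r)$ are positive, so $r\notin B$ by (7). Let $q_i\in Q\cap P_D$ be the place by which the path from $w_i$ to $r$ leaves $B$.

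For $w\in\Delta$, obtain $h_w\ge0$ from $e_w^\beta$ by setting the entries outside $B$ to zero, and put

$$u_w=(C_\beta h_w)|_{P_{D'}}-\partial e_w\in L_{D'}.$$

By (6), $u_w$ vanishes on $P_B$. On the other places of $P_{D'}$ it equals $C_\beta h_w$, which is nonnegative there. Thus $u_w$ is a nonnegative integer vector, and $u_{w_i}(q_i)>0$.

Using shortest paths, choose an exit allocation $\gamma$ on $D$ such that every cluster of $D$ having a path through $D$ to $\Delta$ has a $\gamma$-path to $\Delta$. The cluster of $q_i$ is of this kind, because it has a $Q$-path to $\Delta$.

Let $y_i\ge0$ be the $\gamma$-clearing of $u_{w_i}|_{P_D}$. On $P_{D'}$, the vector $u_{w_i}+C_\gamma y_i$ lies in $\Lambda$. It is integer by Corollary 3.1, and it is nonnegative and nonzero by Lemma 3. By Theorem 3 iv), it is at least $\sigma$.

Now consider

$$Z=C_\beta\sum_{w\in\Delta}h_w+C_\gamma(y_1+y_2).$$

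Outside $P_{D'}$ we have $Z\ge0$, since only transitions of $D'$ are fired. On $P_{D'}$,

$$Z=-\sigma+\sum_{w\in\Delta}u_w+C_\gamma(y_1+y_2)\ge-\sigma+2\sigma=\sigma.$$

So $Z$ is nonnegative and nonzero, contrary to (1). ■

## V. Reduction of the Problem

A *partial solution* on $D$ is an integer vector $m$ on $P_D$ such that $m\ge K$ on $P_D$, $m-M_0|_{P_D}\in L_D$, and $m$ marks every trap contained in $P_D$. Every solution restricts to a partial solution.

Let $D\subset D'$ be as before, and let $m$ be a partial solution on $D$. Choose an exit allocation $\beta$ on $D$, let $z$ be the $\beta$-clearing of $M_0|_{P_D}-m$, and define the intermediate state

$$\tilde m=(M_0+C_\beta z)|_{P_{D'}}.\tag{8}$$

This is an integer extension of $m$, possibly with negative entries. By Theorem 3, the integer extensions of $m$ that differ from $M_0|_{P_{D'}}$ by a vector of $L_{D'}$ are exactly the vectors

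$$m_x=\tilde m+\partial x,\qquad x\in\mathbb Z^\Delta.\tag{9}$$

This is the state equation of the marked graph $H$, with $*$ never fired. Call $x$ *feasible* if $m_x$ is a partial solution on $D'$.

We shall show that a larger feasible $x$ is always at least as good as a smaller one. The difficulty is that increasing $x$ might empty a trap that extends beyond $P_{D'}$. We avoid this by choosing the exit allocation with care.

Let $X\ge0$ be a vector on $T$ that vanishes outside $T_{D'}$. A cluster $c$ is *active* in $X$ if $X$ is nonzero on $T_c$. Given an allocation $\alpha$ on $D'$, call $X$ *$\alpha$-compatible* if $X(\alpha(c))>0$ for every active $c$.

*Lemma 4:* For every allocation $\alpha$ on $D'$, there are an $\alpha$-compatible vector $J$ with $CJ=0$ and an exit allocation $\beta$ on $D'$ that agrees with $\alpha$ on every cluster not active in $J$.

*Proof:* Sums of compatible vectors are compatible. So there is a compatible $J$ with $CJ=0$ whose set $A$ of active clusters contains that of every other such vector. Put $T'=\alpha(D')\cup T_A$. It suffices to show that every cluster of $D'$ has a path out of $D'$ using only $T'$, because shortest such paths define $\beta$.

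Suppose not. Then there is a nonempty $E\subseteq D'$ which no $T'$-path leaves, and in which every cluster has a $T'$-path to every other.

Let $c\in E$ and $t\in T'\cap T_c$. Define an allocation $\gamma$ on $E$ by $\gamma(c)=t$ and, on the other clusters, by shortest $T'$-paths to $c$. Let $E_t$ be the set of clusters reached from $c$ by $\gamma$-paths. No $\gamma$-path leaves $E_t$, and Lemma 1 applies to $E_t$. Hence $C_\gamma\mathbf 1_{E_t}\le0$, and equality holds by (1).

Summing these firing vectors over all $t\in T'\cap T_E$ gives a vector $J'\ge0$ with $CJ'=0$ and support exactly $T'\cap T_E$. It is compatible, so $E\subseteq A$. But then $T_E\subseteq T'$, and no path at all leaves $E$. This contradicts strong connectivity. ■

*Theorem 5 (Block-Firing Theorem):* Let $M$ be a solution whose restriction to $P_{D'}$ is $m_y$, and let $x\ge y$ be feasible. Then there is a solution $M'$ whose restriction to $P_{D'}$ is $m_x$ and which satisfies $M'\ge M$ outside $P_{D'}$.

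*Proof:* We first construct an allocation $\alpha$ on $D'$ such that every closed $\alpha$-path of positive length contains a place marked by $m_x$.

Let $U\ne\emptyset$ be the set of clusters of $D'$ not yet allocated. Some transition $t$ of a cluster $c\in U$ has no unmarked output place in $P_U$. Otherwise the unmarked places of $P_U$ would form a trap, contrary to the feasibility of $x$. Put $\alpha(c)=t$, remove $c$ from $U$, and repeat. On any closed $\alpha$-path, the place following the cluster that was allocated first is marked.

Take $J$ and $\beta$ from Lemma 4. Form $X$ by adding $(x-y)^\beta(c)\ge0$ to $J(\beta(c))$ for each $c\in D'$. Then $X$ is $\alpha$-compatible, because every cluster of $D'$ either is active in $J$ or has $\beta(c)=\alpha(c)$. Put

$$M'=M+CX=M+C_\beta(x-y)^\beta.$$

This vector is integer by Corollary 3.1. It equals $m_x$ on $P_{D'}$ by Theorem 3 ii), which holds for every exit allocation. Outside $P_{D'}$ it is at least $M$. So $M'\ge K$, and only the traps remain to be checked.

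Suppose that $M'$ leaves a trap $Q$ unmarked. Since $M$ marks $Q$, some place of $Q$ has lost tokens, and its cluster is active in $X$.

Let $c$ be any active cluster meeting $Q$. The transition $\alpha(c)$ has an output place $q\in Q$. If the cluster of $q$ were inactive, then $M'(q)\ge X(\alpha(c))>0$. So that cluster is also active and meets $Q$. Repeating this step produces a closed $\alpha$-path of positive length whose places all lie in $Q$. These places are unmarked by $m_x$, contrary to the choice of $\alpha$. ■

## VI. Algorithm COVER

By Theorem 5, we may fix the blocks one after another, firing each as far as possible. Step 2 below is a relaxation in the style of Algorithm REACH of [2]. It runs backward, and it has an additional rule for traps.

*Algorithm COVER:* Compute the chain (4), and start with the empty partial solution $m$. For each block $\Delta$ in turn, compute $H$ and $\tilde m$ and perform Steps 1–3.

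1. Give each edge $p$ of $H$ the length $\tilde m(p)-K(p)$. If there is a negative directed circuit, **reject**. Otherwise let $x(v)$ be the distance from $*$ to $v$.
2. **While** $x$ is not feasible, **do** the following.
   - If $m_x(p)<K(p)$ for some edge $p$, let $v$ be its head. Otherwise, let $v$ be a root of a minimal trap in $P_{D'}$ that $m_x$ leaves unmarked.
   - Decrease $x(v)$ by one. If $x(v)$ has now been decreased more than $|\Delta|$ times, **reject**.
3. Replace $m$ by $m_x$.

After the last block, let $M$ be the extension of $m$ to $P$ with $M-M_0\in\operatorname{Im}C$. **Return** $M$ if it is a solution, and **reject** otherwise.

The trap in Step 2 meets $P_\Delta$, because $m$ is a partial solution on $D$. So it has a root by Theorem 4. The final extension exists and is unique, because $\dim L_{D_s}=\operatorname{rank}C$.

### 6.1. Proof of Correctness and Termination

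*Theorem 6:* If a feasible vector exists for a block, then Steps 1 and 2 do not reject, and they end with a feasible vector that is componentwise greatest.

*Proof:* Ignore for the moment the limit on the number of decreases. Let $y$ be feasible. We show that $x\ge y$ throughout.

Summing the inequalities $m_y(p)\ge K(p)$ along circuits and paths shows that there is no negative circuit and that $x\ge y$ after Step 1. It remains to prove that $y(v)<x(v)$ whenever $v$ is chosen in Step 2.

*Case 1:* $v$ is the head of an edge $p$ with $m_x(p)<K(p)$. If $y(v)=x(v)$, then $m_y(p)\le m_x(p)<K(p)$, which is impossible.

*Case 2:* $v$ is a root of a trap $Q$ unmarked by $m_x$. Suppose that $y(v)=x(v)$. If $p\in Q\cap P_\Delta$ and $y$ agrees with $x$ at the head of $p$, then

$$0\le m_y(p)=m_y(p)-m_x(p)=y(\operatorname{tail}p)-x(\operatorname{tail}p)\le0.$$

So $m_y(p)=0$, and $y$ agrees with $x$ at the tail of $p$. Working backward along the paths of Theorem 4, we find that $m_y$ vanishes on $Q\cap P_\Delta$. It also vanishes on $Q\cap P_D$, where it equals $m_x$. This contradicts the feasibility of $y$.

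Thus Step 2 ends with a feasible vector $x^*$ that dominates every feasible vector.

It remains to show that the limit is not exceeded. Let $x^0$ be the vector of Step 1, and put $\delta=x^0-x^*\ge0$, with $\delta(*)=0$. Suppose that $\delta(v)>|\Delta|$ for some $v$. Then some $j\in\{1,\dots,|\Delta|\}$ is not a value of $\delta$, and $U=\{w:\delta(w)>j\}$ is nonempty. Every edge $p$ entering $U$ from outside satisfies

$$m_{x^*}(p)=m_{x^0}(p)+\delta(\operatorname{head}p)-\delta(\operatorname{tail}p)\ge K(p)+2.$$

Increasing $x^*$ by one on $U$ removes one token from each of these edges and none from any other place. All lower bounds still hold, and no place becomes unmarked. The new vector is feasible, contrary to the maximality of $x^*$. ■

*Theorem 7:* Algorithm COVER returns a solution of (2) if and only if one exists. On every place of $c_0$, the returned solution has at least as many tokens as any other solution.

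*Proof:* Anything returned is a solution. Conversely, let $\hat M$ be a solution. We claim that the current $m$ always extends to a solution that is at least $\hat M$ on $P_{c_0}$. This is true initially.

Suppose that it is true before a block. The restriction of that solution to $P_{D'}$ is $m_y$ for a feasible $y$. By Theorem 6, the algorithm finds a feasible $x\ge y$. By Theorem 5, the claim holds after the block. After the last block, the solution in the claim must be the unique extension $M$. ■

Returning to the example, let $c_0$ be the cluster of $p_2$. The six one-place clusters may be taken as the first six blocks, and each is fixed at one token. The last block is the cluster of $p_1$. Its graph has two edges $p_1,p_1'$ leaving $*$ and a loop $a_1$.

Step 1 leaves all three edges empty. Step 2 finds this trap and makes one decrease, which puts a token on each of $p_1,p_1'$. The final extension has $M(p_2)=M(p_2')=j-3$, and it is accepted exactly when $j\ge4$.

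### 6.2. Complexity Analysis

*Theorem 8:* Algorithm COVER runs in polynomial time when $M_0$ and $K$ are written in binary. The number of arithmetic operations is bounded by a polynomial in the size of $N$ alone.

*Proof:* On the subsets of $V\setminus\{c_0\}$, the function $\dim L_D-|D|$ is submodular and can be evaluated by Gaussian elimination. Its minimizers are the tight sets, which are therefore closed under union and intersection. Submodular minimization [19] finds, for each $c\ne c_0$, the smallest of these sets that contains $c$; call it $E_c$. Then $D_{i+1}$ may be chosen as a smallest set of the form $D_i\cup E_c$ with $c\notin D_i$.

The graph $H$, the vector $\tilde m$, and the final extension are obtained from linear systems whose coefficients are entries of $C$. Step 1 is a shortest-path computation.

Step 2 has at most $|\Delta|^2+1$ iterations. The largest trap within a set of places is found by repeatedly deleting places that have an output transition with no output place left in the set. A minimal trap is found by trying to omit each place in turn, and a root is found by graph search.

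Each of the fewer than $|V|$ blocks adds only polynomially many bits to the numbers involved. ■

## VII. A Solution for Unbounded Systems

We now drop the assumption that $N$ is well formed. Call $K$ *always coverable* if it is coverable from every reachable marking.

Let $P_b$ be the set of places $p$ such that $y(p)>0$ for some $y\ge0$ with $y^tC\le0$. This set is found by linear programming.

*Lemma 5:* In a live free-choice system, from every reachable marking and for every $k$, one can reach a marking with at least $k$ tokens on each place outside $P_b$.

*Proof:* We may assume $T\ne\emptyset$. By Farkas' lemma, for each $p\notin P_b$ there is $X\ge0$ with $CX\ge0$ and $(CX)(p)>0$. By liveness and Dickson's lemma, there is also a strictly positive $X$ with $CX\ge0$. Adding and scaling these, we obtain an integer vector $X\ge\mathbf 1$ such that $u=CX$ is nonnegative, and positive outside $P_b$. Put $a=\sum_tX(t)$.

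Group the transitions into $n$ classes according to their sets of input places, and let $[t]$ be the class of $t$. Give each class a cyclic list containing each of its transitions $t$ exactly $X(t)$ times. Whenever the class fires, use the next transition on its list.

Let $\tau_c$ be the number of firings of class $c$, divided by the length of its list. Put $\mu=\min_c\tau_c$ and $\epsilon_c=\tau_c-\mu$. The number of firings of $t$ differs from $\tau_{[t]}X(t)$ by at most $X(t)$. Hence the current marking satisfies

$$M(p)\ge\mu u(p)+\sum_{t\in{}^\bullet p}X(t)\epsilon_{[t]}-\sum_{t\in p^\bullet}X(t)\epsilon_{[t]}-a.\tag{10}$$

In particular, if $p$ is an empty input place of class $c$, then $\epsilon_{[t]}\le a(\epsilon_c+1)$ for every $t\in{}^\bullet p$.

Define $\theta_0=0$ and $\theta_{j+1}=a(\theta_j+1)$, and let $U_j=\{c:\epsilon_c\le\theta_j\}$. These sets are nonempty and nested, so $U_j=U_{j+1}$ for some $j<n$.

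Suppose that no class of this $U_j$ is enabled. Then each has an empty input place, all of whose input transitions belong to classes of $U_j$. None of these classes can ever fire again, contrary to liveness.

So we can always fire a class with $\epsilon_c\le\theta_n$. Doing this forever keeps every $\epsilon_c$ at most $\theta_n+1$, and therefore $\mu\to\infty$. By (10), $M(p)\to\infty$ for every $p\notin P_b$. ■

*Theorem 9:* Given a live free-choice system and a vector $K$, one can decide in polynomial time whether $K$ is always coverable.

*Proof:* Let $N_b$ be the free-choice net obtained by deleting the places outside $P_b$. It has a strictly positive weighting of places whose total never increases. So only finitely many of its markings, say $\rho$, are reachable from $M_0|_{P_b}$.

Call a reachable marking $M_1$ of $N$ *saturated* if it has at least $\rho+\max_pK(p)$ tokens on each place outside $P_b$. By Lemma 5, a saturated marking can be reached from every reachable marking.

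Any marking of $N_b$ reachable from $M_1|_{P_b}$ is reached in fewer than $\rho$ firings. If $M_1$ is saturated, these firings are legal in $N$ and leave $K$ covered outside $P_b$. Since $N$ is live, it follows that $M_1|_{P_b}$ is a live and bounded marking of $N_b$. Thus every connected component of $N_b$ is either an isolated node or well formed. On a well-formed component, replacing $M_0$ by $M_1$ does not change (2).

We claim that $K$ is always coverable if and only if $M_0\ge K$ on the isolated places of $N_b$ and (2) has a solution on every well-formed component.

*Sufficiency:* From any reachable marking, go to a saturated one. By Theorem 2, the solutions of the components can then be reached in $N_b$. The same firings, performed in $N$, cover $K$.

*Necessity:* Fire a sequence that contains every transition, and then cover $K$. Every place of a well-formed component has received a token, so all traps of these components are marked. The final marking therefore restricts to solutions. The marking of an isolated place never changes.

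The condition is tested by Algorithm COVER. ■

*Theorem 10 (Covering Theorem):* Given a reversible free-choice system with unit arc weights and a vector $K$, with token counts in binary, one can decide in polynomial time whether $K$ is coverable.

*Proof:* Call a transition *dead* if no reachable marking enables it. Let $S$ be the union of the siphons unmarked by $M_0$; it is computable by repeated deletion. We show that the dead transitions are exactly those of $S^\bullet$. Certainly those of $S^\bullet$ are dead.

If $t$ is dead, then so is every transition sharing an input place with it. The input places of $t$ therefore never lose tokens, and by reversibility they never gain any. So one of them is always empty, and all input transitions of that place are dead. Hence the initially empty input places of dead transitions form a siphon, and $t\in S^\bullet$.

Delete the dead transitions. The remaining system is free-choice and has the same reachable markings. By reversibility it is live, and $K$ is coverable if and only if it is always coverable. Apply Theorem 9. ■

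*Corollary 10.1:* The covering problem for sound free-choice workflow nets, with or without circuits, is solvable in polynomial time.

*Proof:* Add a transition from the final place to the initial place. By the definition of soundness [20], this gives a reversible free-choice system with the same reachable markings. ■

Reversibility cannot be replaced by liveness in Theorem 10.

*Theorem 11:* The covering problem for live free-choice systems is EXPSPACE-complete.

*Proof:* Membership holds for all nets [11], and the problem is EXPSPACE-hard for free-choice systems [10], [12]. Given such a system, add places $s,a,a_1,a_2,b,b_1,b_2$, with one token on each of $a_1$ and $b_2$. Add the transitions

$$s\to a_ib_i,\qquad a_i\to a,\qquad b_i\to b\qquad(i=1,2).$$

Add also a transition $t$ with input places $a,b$, whose output places are $s$ and all the original places.

The new system is free-choice. It is live, because $t$ can always be fired again and its firing enables every original transition. Once $t$ has fired, $a_1$ and $b_2$ are never marked together. So $K$ is coverable in the original system if and only if $K$, together with one token on each of $a_1,b_2$, is coverable in the new one. ■

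## VIII. The Problem with Upper Bounds

In [1] and [2], token counts are prescribed exactly. We therefore consider whether some reachable marking satisfies

$$K\le M\le\bar K,\tag{11}$$

where $\bar K(p)$ may be infinite. Say that $p$ is *fed by $k$ clusters* if its input transitions lie in $k$ different clusters. Every place of a strongly connected marked graph is fed by one cluster.

*Theorem 12:* For live, bounded and reversible free-choice systems, (11) can be decided in polynomial time if every place with a finite upper bound is fed by at most one cluster.

*Proof:* By Theorem 1 iv), no place ever holds $b=|M_0|+1$ tokens. Let $\bar K(p)$ be finite. If $p$ is isolated, or is fed only by its own cluster, its token count never increases. By reversibility the count is constant, and the bound can be checked directly.

Otherwise, let $c$ be the cluster feeding $p$. Add a place $\bar p$ with $b-M_0(p)$ tokens. Make it an input place of every transition of $T_c$. Make it an output place of the transitions of $T_c\setminus{}^\bullet p$ and of those of $p^\bullet$.

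The net remains free-choice, and $M(p)+M(\bar p)=b$ is invariant. The new place is never empty, so the firing sequences are unchanged. The upper bound on $p$ becomes $M(\bar p)\ge b-\bar K(p)$. After treating all upper bounds in this way, apply Theorem 10. ■

The restriction to one cluster is sharp. The following construction lets a choice determine which tokens arrive early, a device also used in [9].

*Theorem 13:* For live, bounded and reversible free-choice systems, deciding (11) is NP-complete. It remains so when the system is safe, $K=0$, and every finite upper bound is zero and lies on a place fed by at most two clusters.

*Proof:* For membership, guess a marking with entries at most $|M_0|$ and apply Theorem 2 to each nontrivial connected component.

For hardness, take a formula in conjunctive normal form with three literal occurrences in each clause. Introduce places $s_i,d_i^0,d_i^1,f_i$ for each variable $i$, a place $r_j$ for each clause $j$, and places $a_o,b_o,e_o,g_o$ for each occurrence $o$. Initially, the $s_i$ and $r_j$ hold one token each. The transitions are as follows.

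- For each variable $i$ and value $\epsilon\in\{0,1\}$, one transition consumes $s_i$ and produces $d_i^\epsilon$, together with $a_o$ for each occurrence of $i$ made true by $\epsilon$. Another consumes $d_i^\epsilon$ and produces $f_i$, together with $a_o$ for the remaining occurrences of $i$.
- For each occurrence $o$ in clause $j$, one transition consumes $r_j$ and produces $b_o$, together with $e_{o'}$ for the other two occurrences $o'$ in the clause.
- For each occurrence $o$, there are transitions $e_o\to b_o$ and $a_ob_o\to g_o$.
- A restart transition consumes all $f_i$ and $g_o$, and produces all $s_i$ and $r_j$.

The net is free-choice. Between restarts, each place receives at most one token. The restart can always be enabled eventually, and it is enabled only when all other places are empty, so it restores $M_0$. Every transition occurs in some round. The system is therefore safe, live and reversible.

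Require all $f_i$, $r_j$ and $b_o$ to be empty. Each of these places is fed by at most two clusters.

Given a satisfying assignment, fire the corresponding transitions at the $s_i$. Choose a true occurrence $o$ in each clause, fire its transition at $r_j$, and fire $a_ob_o\to g_o$. The resulting marking meets the requirement.

Conversely, suppose that a reachable marking meets it, and consider the firings since the last restart. Since $r_j$ is empty, clause $j$ has chosen an occurrence $o$. Since $b_o$ is empty, $a_o$ has received a token. Since all $f_i$ are empty, that token came from a transition at some $s_i$ whose value makes $o$ true. At most one value has been chosen for each variable, so the formula is satisfiable. ■

## IX. Summary and Conclusion

The covering problem has been shown to be solvable in polynomial time for reversible free-choice systems with unit arc weights, whether or not they are bounded. For live free-choice systems that need not be reversible, the same method decides whether a submarking can be covered from every reachable marking.

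The link with network programming found in [2] thus survives the introduction of choice. A well-formed free-choice net is a sequence of marked graphs, and on a block $\Delta$ the traps move the shortest-path solution by at most $|\Delta|$ firings of any vertex. For live, bounded and reversible free-choice systems, the method also handles exact token counts on places fed by one cluster, while places fed by two clusters already make the problem NP-complete.
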